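\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bbm,enumerate}
\usepackage[round]{natbib}

\newcommand{\one}{\mathbbm{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ens}{\mathcal{E}}
\newcommand{\Hs}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}
\title{Evaluating heavy-tailed forecasts using kernel scores:\\ the maximal domain of propriety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel scores, such as the continuous ranked probability score (CRPS) and the energy score, are known to be proper under moment conditions. We replace these sufficient conditions by one that is necessary and sufficient. For every measurable conditionally negative definite kernel, we find the largest class of distributions, closed under weighting, on which some proper scoring rule gives ensemble forecasts their kernel score. It consists of the distributions that have a kernel mean embedding in the weak sense, and no further distribution can be added to it. We also find all such scoring rules: they are unique up to penalties on events that the forecast declares impossible. No form, continuity or finiteness of expected scores is assumed. We then compute the class for all energy scores and for all continuous isotropic kernels on $\R^d$, $d\ge2$. For the energy score with exponent $\beta$, the exact condition is $\E\min(\|X\|,\|X'\|)^\beta<\infty$ for two independent draws from the forecast, and propriety is strict on this whole class. As an application, we determine when the vertically re-scaled energy score is strictly locally proper.
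\end{abstract}

\section{Introduction}\label{sec:intro}

Forecasts of rainfall, river discharge or insured losses often have heavy tails. Before such forecasts are ranked with a scoring rule, one should know whether the rule still rewards a forecaster for reporting them honestly.

Let $\mathfrak M$ be the set of probability measures on a measurable space $(\X,\mathcal A)$. A scoring rule on $\M\subset\mathfrak M$ is a map $S\colon\M\times\X\to[-\infty,\infty]$ that is measurable in its second argument, with smaller values preferred. We call $S$ \emph{proper} with respect to $\M$ if, for all $P,Q\in\M$, the function $S(Q,\cdot)$ is finite $Q$-almost surely and the divergence
\begin{equation}\label{eq:proper}
d_S(P,Q)=\E_Q[S(P,Y)-S(Q,Y)]
\end{equation}
exists and lies in $[0,\infty]$. It is \emph{strictly proper} if, in addition, $d_S(P,Q)=0$ forces $P=Q$. The usual definition also requires $\E_Q[S(Q,Y)]$ to be finite, so our impossibility results apply to it as well. Conversely, the proper scores obtained below satisfy the usual definition once the score of a fixed point forecast is subtracted.

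A symmetric function $\rho\colon\X\times\X\to\R$ is a conditionally negative definite (c.n.d.) kernel if $\sum_{i,j}c_ic_j\rho(x_i,x_j)\le0$ for all finite families of points and real coefficients with $\sum_ic_i=0$. It is negative definite if this holds without the constraint on the sum. All kernels are taken to be measurable. The kernel score \citep{GR07,AGZ22} is
\begin{equation}\label{eq:ks}
S_\rho(P,y)=\E_P[\rho(X,y)]-\tfrac12\E_P[\rho(X,X')]-\tfrac12\rho(y,y),
\end{equation}
where, as everywhere below, $X$ and $X'$ are independent draws from $P$.

\citet{AGZ22} base their weighted scoring rules on the following result, their Theorem 1, which combines work of \citet{Sej13} and \citet{SZ21}. If $\rho$ vanishes on the diagonal, or if $\rho$ is negative definite, then $S_\rho$ is proper with respect to
\[
\M_\rho=\{P:\E_P[\rho(X,x_0)]<\infty\text{ for some }x_0\}\qquad\text{or}\qquad\M^\rho=\{P:\E_P\sqrt{-\rho(X,X)}<\infty\},
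\]
respectively. Later work also imposes moment conditions. The review of \citet{WZ25} assumes $\E_P[\rho(X,X')]<\infty$. \citet{KTG26} prove strict propriety of the Fourier form of the energy score with exponent $\beta$ when $\E_P\|X\|^\beta<\infty$. \citet{MD24} and \citet{CKS26} study kernel mean embeddings under Bochner integrability, which for the energy score means $\E_P\|X\|^{\beta/2}<\infty$. The weakest condition in use for embeddings is Pettis integrability \citep{SZ21,Barp24}.

These conditions ensure that a particular formula is defined. They do not say whether some other formula could score the remaining distributions, so that these can be compared properly with ensemble forecasts. We answer this question for every c.n.d.\ kernel. For $z\in\X$, put
\[
k_z(x,x')=\tfrac12\big[\rho(x,z)+\rho(x',z)-\rho(x,x')-\rho(z,z)\big].
\]
This kernel is positive definite \citep[Chapter 3, Lemma 2.1]{BCR84}. Fix $x_0\in\X$, and write $k=k_{x_0}$ and $r(x)=\sqrt{k(x,x)}$.

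\begin{defin}\label{def:D}
The class $\D_\rho$ consists of all $P\in\mathfrak M$ for which
\begin{equation}\label{eq:D}
\sup_A\ \E_P\big[k(X,X')\one\{X\in A,\,X'\in A\}\big]<\infty,
\end{equation}
where $A$ runs over the measurable sets on which $r$ is bounded. For $P\in\D_\rho$, the \emph{extended kernel score} is the iterated integral
\[
\bar S_\rho(P,y)=\int\Big(\int k_y(x,x')\dd P(x)\Big)\dd P(x').
\]
\end{defin}

Lemma \ref{lem:embed} shows that $\bar S_\rho$ is well defined, and that $\D_\rho$ is the Pettis class and does not depend on $x_0$.

Let $\Ens$ be the set of ensemble forecasts $M^{-1}\sum_{i=1}^M\delta_{x_i}$, where $M\ge1$ and members may repeat. An \emph{extension of $S_\rho$} is any scoring rule on a class $\M\supset\Ens$ that equals $S_\rho$ on $\Ens\times\X$. A weight function is a measurable map $w\colon\X\to[0,1]$. If $C_w(P)=\E_P[w(X)]>0$, let $P_w$ have density $w/C_w(P)$ with respect to $P$; this is the distribution assessed by the weighted scores of \citet{HK17}. We say that $\M$ is \emph{closed under weighting} if it contains all such $P_w$ whenever it contains $P$. All the classes mentioned above have this property.

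\begin{theorem}\label{thm:main}
Let $\rho$ be a c.n.d.\ kernel on an arbitrary measurable space. Suppose that $\M\supset\Ens$ is closed under weighting, or that $\M\supset\D_\rho$. An extension $S$ of $S_\rho$ to $\M$ is proper if and only if both of the following hold:
\begin{enumerate}[(i)]
\item $\M\subset\D_\rho$;
\item for every $P\in\M$, we have $S(P,y)\ge\bar S_\rho(P,y)$ for all $y\in\X$, with equality for $P$-almost all $y$.
\end{enumerate}
The class $\D_\rho$ is convex and closed under weighting, and $\bar S_\rho$ is a proper extension of $S_\rho$ to it. If $\rho$ vanishes on the diagonal (is negative definite), then $\D_\rho$ contains $\M_\rho$ ($\M^\rho$), and $\bar S_\rho=S_\rho$ there.
\end{theorem}

Theorem \ref{thm:main} contains Theorem 1 of \citet{AGZ22} and shows exactly how far it can be extended. The sufficiency of (i) and (ii) follows quickly from known properties of Pettis embeddings \citep[Section 2]{SZ21}. Our contribution is their necessity, together with the calculation of $\D_\rho$ in Theorems \ref{thm:energy} and \ref{thm:iso}. \citet{SZ21} note that the Pettis class is the largest on which the \emph{embedding} is defined. In Theorem \ref{thm:main}, the scoring rule is arbitrary outside $\Ens$, and propriety itself forces the embedding to exist.

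The proof starts from the supporting hyperplane description of proper scores \citep{GR07}. \citet{Ovc15} uses this description to study existence and uniqueness of a score for a given entropy function. Here the entropy is prescribed only on ensembles, and divergences may be infinite. We deal with this by a weak compactness argument, followed by a gliding hump construction of a weighted distribution under which an ensemble outperforms the true forecast.

Section \ref{sec:ext} compares $\D_\rho$ with the moment classes and discusses the assumptions of Theorem \ref{thm:main}. Section \ref{sec:multi} treats energy scores and isotropic kernels, Section \ref{sec:weighted} turns to weighted scores, and Section \ref{sec:disc} concludes. The proofs are in the appendix.

\section{Extended kernel scores}\label{sec:ext}

\subsection{Definitions and properties}

Let $\Hs$ be the reproducing kernel Hilbert space of $k$, and let $\phi(x)=k(x,\cdot)$. Then $f(x)=\langle f,\phi(x)\rangle$ for $f\in\Hs$, $\|\phi(x)\|=r(x)$, $\phi(x_0)=0$, and
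\begin{equation}\label{eq:kz}
k_z(x,x')=\langle\phi(x)-\phi(z),\,\phi(x')-\phi(z)\rangle.
\end{equation}
We do not assume that $\Hs$ is separable. Its elements are measurable, being pointwise limits of sequences of linear combinations of the $\phi(x)$. If a finite measure $\mu$ integrates every $f\in\Hs$, then the map $\Hs\to L^1(\mu)$ is bounded by the closed graph theorem. There is then a unique $m_\mu\in\Hs$, the (Pettis) embedding of $\mu$, such that
\[
\langle m_\mu,f\rangle=\int f\dd\mu,\qquad f\in\Hs.
\]
The next lemma collects the standard facts that we need.

\begin{lemma}\label{lem:embed}
\begin{enumerate}[(i)]
\item $P\in\D_\rho$ if and only if every $f\in\Hs$ is $P$-integrable. The class $\D_\rho$ does not depend on $x_0$.
\item For $P,Q\in\D_\rho$, we have $\bar S_\rho(P,y)=\|m_P-\phi(y)\|^2$, and the divergence of $\bar S_\rho$ is
\[
d_\rho(P,Q)=\|m_P-m_Q\|^2=\int\Big(\int k(x,x')\dd(P-Q)(x)\Big)\dd(P-Q)(x').
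\]
\item If a measure $\mu$ of total mass at most one has an embedding, then $m_\mu$ lies in the closure of $\{m_Q:Q\in\Ens\}$.
\end{enumerate}
\end{lemma}

For $p=1,2$, let $\B_p=\{P:\E_P[r(X)^p]<\infty\}$. In the two settings of \citet{AGZ22}, $\M_\rho=\B_2$ and $\M^\rho=\B_1$, respectively. Since $|k(x,x')|\le r(x)r(x')$,
\[
\B_2\subset\B_1\subset\D_\rho\subset\mathfrak M.
\]
It is known that the middle inclusion can be strict \citep{Barp24}, and that the last is strict for unbounded $r$ \citep{Sri10}. The following result says when each class is already maximal.

\begin{propo}\label{prop:compare}
If $r$ is bounded, the four classes coincide. If $r$ is unbounded, then $\B_2\ne\B_1$ and $\D_\rho\ne\mathfrak M$. Moreover, $\B_1=\D_\rho$ if and only if there are $C<\infty$ and finitely many points $x_1,\dots,x_n$ such that
\begin{equation}\label{eq:dom}
r(x)\le C\Big(1+\sum_{i=1}^n|k(x_i,x)|\Big),\qquad x\in\X.
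\end{equation}
\end{propo}

In particular, by Theorem \ref{thm:main}, a kernel score has a proper extension to all probability measures if and only if $r$ is bounded.

\subsection{The role of the assumptions}

It would not suffice in Theorem \ref{thm:main} to prescribe the score of point forecasts only. On $\R$, the absolute error of the lower median of $P$ is proper with respect to $\mathfrak M$, and it equals the CRPS when $P$ is a Dirac measure.

Some assumption on $\M$ is also needed, because we allow infinite divergences. For the CRPS with $x_0=0$, the space $\Hs$ consists of the absolutely continuous $f$ with $f(0)=0$ and $f'\in L^2(\R)$. It thus contains $h(y)=(1+|y|)^{1/4}-1$. Take $P$ with $\E_P[h(X)]=\infty$, so that $P\notin\D_\rho$, and extend the CRPS to $\Ens\cup\{P\}$ by $S(P,y)=\|h-\phi(y)\|^2$. For $Q\in\Ens$, the function $m_Q$ is bounded, so $d_S(Q,P)=\infty$, while $d_S(P,Q)=\|h-m_Q\|^2$. This extension is proper. By Theorem \ref{thm:main}, it cannot be continued properly to any class that is closed under weighting.

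\section{Multivariate scoring rules}\label{sec:multi}

Condition \eqref{eq:D} holds whenever $\E_P|k(X,X')|<\infty$; see also \citet{CDT06}. For the two families in this section, the converse is true as well, and both conditions reduce to a condition on the tail of a norm.

\subsection{Energy scores}

We include a chaining function $v$, so that the result covers the threshold-weighted energy score and the threshold-weighted CRPS in the form given by \citet{AGZ22}. The energy score corresponds to the identity map, and the CRPS to the identity map on $\R$ with $\beta=1$.

\begin{theorem}\label{thm:energy}
Let $v$ be a measurable map from $\X$ to a separable real Hilbert space, let $0<\beta<2$, and let $\rho(x,x')=\|v(x)-v(x')\|^\beta$. For $P\in\mathfrak M$, the following are equivalent:
\begin{enumerate}[(a)]
\item $P\in\D_\rho$;
\item $\E_P|k(X,X')|<\infty$;
\item $\E_P\big[\min(\|v(X)\|,\|v(X')\|)^\beta\big]<\infty$.
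\end{enumerate}
For $P,Q\in\D_\rho$, we have $d_\rho(P,Q)=0$ if and only if $P\circ v^{-1}=Q\circ v^{-1}$.
\end{theorem}

Hence the extended energy score
\[
\overline{\mathrm{ES}}_\beta(P,y)=\tfrac12\,\E_P\big[\|X-y\|^\beta+\|X'-y\|^\beta-\|X-X'\|^\beta\big]
\]
is strictly proper with respect to the class of all $P$ such that
\begin{equation}\label{eq:tail}
\int_0^\infty t^{\beta-1}P(\|X\|>t)^2\dd t<\infty,
\end{equation}
and the energy score has no proper extension to a larger class. For the CRPS, the extended score is the familiar integral of Brier scores, and it is elementary that this integral is finite exactly under \eqref{eq:tail}. Related questions about minimal moments for distance covariance are studied by \citet{Jan21}.

To compare the classes, suppose that $P(\|X\|>t)\sim t^{-\alpha}(\log t)^{-\gamma}$ as $t\to\infty$.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Class & Contains $P$ if and only if\\
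\hline
$\M_\rho$ & $\alpha>\beta$, or $\alpha=\beta$ and $\gamma>1$\\
$\B_1$ & $\alpha>\beta/2$, or $\alpha=\beta/2$ and $\gamma>1$\\
$\D_\rho$ & $\alpha>\beta/2$, or $\alpha=\beta/2$ and $\gamma>1/2$\\
\hline
\end{tabular}
\end{center}
For $\beta=1$, a Student $t$ forecast belongs to $\D_\rho$ exactly when its degrees of freedom exceed one half.

For the energy score, the assumption on $\M$ in Theorem \ref{thm:main} is needed only to exclude infinite divergences.

\begin{propo}\label{prop:finite}
Let $\X$ be a separable real Hilbert space, and let $S$ be a proper extension of the energy score to an arbitrary class $\M\supset\Ens$. If $P\in\M$ and $d_S(\delta_z,P)<\infty$ for some $z\in\X$, then $P$ satisfies \eqref{eq:tail}.
\end{propo}

\subsection{Isotropic kernels}

Let $\X=\R^d$, and let $\rho(x,x')=\psi(\|x-x'\|)$ be c.n.d., with $\psi$ continuous and $\psi(0)=0$. By the isotropic L\'evy--Khintchine formula \citep{vNS41},
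\begin{equation}\label{eq:LK}
\psi(t)=bt^2+\int_{(0,\infty)}\big(1-\Omega(st)\big)\dd\nu(s),\qquad\Omega(t)=\E[\cos(t\theta_1)],
\end{equation}
where $\theta$ is uniform on the unit sphere, $b\ge0$, and $\nu$ is a measure with $\int\min(1,s^2)\dd\nu(s)<\infty$. The maximal class can be read off from $\psi$ without knowing $\nu$.

\begin{theorem}\label{thm:iso}
Let $d\ge2$, and let $\rho$ be as above. Write $R=\min(\|X\|,\|X'\|)$ and $R'=\max(\|X\|,\|X'\|)$. For $P\in\mathfrak M$, the following are equivalent:
\begin{enumerate}[(a)]
\item $P\in\D_\rho$;
\item $\E_P|k(X,X')|<\infty$;
\item $\displaystyle\E_P\Big[R\int_R^{2R'}\frac{\psi(t)}{t^2}\dd t\Big]<\infty$, where the term in brackets is zero if $R=0$.
\end{enumerate}
The score $\bar S_\rho$ is strictly proper with respect to $\D_\rho$ if and only if $\nu$ charges every non-empty open interval in $(0,\infty)$.
\end{theorem}

For $\psi(t)=t^2$, condition (c) asks for a finite mean. For $\psi(t)=\log(1+t^2)$, it asks only that $\E_P[\log(1+R)]<\infty$. Support criteria like the last assertion go back to \citet{Sri10} for bounded kernels; see \citet{MD24} for unbounded kernels under moment conditions.

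\begin{remark}
Let $X_1,\dots,X_M$ be independent draws from $P$. For the kernels of Theorems \ref{thm:energy} and \ref{thm:iso}, the fair ensemble score \citep{Fer14} is
\[
\frac1M\sum_i\rho(X_i,y)-\frac1{2M(M-1)}\sum_{i\ne j}\rho(X_i,X_j)=\frac1{M(M-1)}\sum_{i\ne j}k_y(X_i,X_j).
\]
If $P\in\D_\rho$, then $k_y(X,X')$ is integrable by (b), \eqref{eq:kz} and Lemma \ref{lem:embed}(i). This U-statistic is therefore unbiased for $\bar S_\rho(P,y)$, and converges to it almost surely \citep{Hoe61}. The usual sampling formula can thus be used on all of $\D_\rho$, even when its two terms have infinite expectation.
\end{remark}

\section{Weighted kernel scores}\label{sec:weighted}

Suppose that $\rho$ vanishes on the diagonal. The vertically re-scaled score of \citet{AGZ22}, with weight function $w$ and centre $x_0$, is the kernel score of
\[
\check\rho(x,x')=\big[\rho(x,x')-\rho(x,x_0)-\rho(x',x_0)\big]w(x)w(x').
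\]
It is localising, that is, it depends on a forecast only through its restriction to $\{w>0\}$. A proper localising score is \emph{strictly locally proper} if zero divergence implies that these restrictions agree \citep{HK17}. For the vertically re-scaled energy score, \citet{AGZ22} establish propriety but leave strictness open.

We use the censoring idea of \citet{dP26}. Define
\[
P^\flat=wP+(1-C_w(P))\,\delta_{x_0},
\]
where $wP$ has density $w$ with respect to $P$.

\begin{propo}\label{prop:vr}
Let singletons be measurable, and let $\rho$ be a c.n.d.\ kernel that vanishes on the diagonal. Then $\D_{\check\rho}=\{P:P^\flat\in\D_\rho\}$, and $d_{\check\rho}(P,Q)=d_\rho(P^\flat,Q^\flat)$ on this class. If $\bar S_\rho$ is strictly proper with respect to $\D_\rho$, then, with respect to $\D_{\check\rho}$, the score $\bar S_{\check\rho}$ is
\begin{enumerate}[(i)]
\item strictly locally proper if and only if $w(x_0)=0$ or $w>0$ everywhere;
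\item strictly proper if and only if $\{w=0\}\subset\{x_0\}$.
\end{enumerate}
\end{propo}

By Theorem \ref{thm:energy}, this applies to the vertically re-scaled energy score, whose maximal class is given by
\[
\E_P\big[w(X)w(X')\min(\|X-x_0\|,\|X'-x_0\|)^\beta\big]<\infty.
\]

\begin{remark}
The condition on $w(x_0)$ matters when forecasts can have an atom at the centre. For the CRPS with $w(z)=\one\{z\ge t\}$ and $x_0=t$, we obtain the threshold-weighted CRPS with $v(z)=\max(z,t)$, which gives $\delta_t$ and $\delta_{t-1}$ the same score. Proposition 5 of \citet{AGZ22} therefore needs the additional assumption that $v(\{w=0\})$ and $v(\{w>0\})$ are disjoint.
\end{remark}

\section{Discussion}\label{sec:disc}

Once a kernel has been chosen to score ensembles, propriety determines which classes, closed under weighting, can be scored alongside them. It also determines the score of each forecast, up to penalties on its null sets. For the energy score, the critical tail index is half of that required by the customary moment condition, and \eqref{eq:tail} decides all boundary cases. To assess classes with heavier tails, one must change the score of ensembles too, for instance by using a bounded kernel or a slowly growing chaining function.

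We have not reduced \eqref{eq:D} to a tail condition for anisotropic translation-invariant kernels, or for kernels on $\R$ that have no isotropic extension to the plane. We also do not claim that strict propriety passes from $\M_\rho$ to $\D_\rho$ for every kernel. This has been shown here for the kernels of Section \ref{sec:multi}.

\begin{thebibliography}{99}
\small
\setlength{\itemsep}{0pt}

\bibitem[Allen et~al.(2022)]{AGZ22} Allen, S., Ginsbourger, D., and Ziegel, J. (2022). Evaluating forecasts for high-impact events using transformed kernel scores. arXiv:2202.12732, February 2022 version.

\bibitem[Barp et~al.(2024)]{Barp24} Barp, A., Simon-Gabriel, C.-J., Girolami, M., and Mackey, L. (2024). Targeted separation and convergence with kernel discrepancies. \emph{Journal of Machine Learning Research}, 25.

\bibitem[Berg et~al.(1984)]{BCR84} Berg, C., Christensen, J.~P.~R., and Ressel, P. (1984). \emph{Harmonic Analysis on Semigroups}. Springer.

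\bibitem[Carmeli et~al.(2006)]{CDT06} Carmeli, C., De~Vito, E., and Toigo, A. (2006). Vector valued reproducing kernel Hilbert spaces of integrable functions and Mercer theorem. \emph{Analysis and Applications}, 4:377--408.

\bibitem[Cribeiro-Ramallo et~al.(2026)]{CKS26} Cribeiro-Ramallo, J., Kalinke, F., and Szab\'o, Z. (2026). Unbounded characteristic and universal kernels. arXiv:2610.09731.

\bibitem[de~Punder et~al.(2026)]{dP26} de~Punder, R.~F.~A., Diks, C.~G.~H., Laeven, R.~J.~A., and van Dijk, D.~J.~C. (2026). Localizing strictly proper scoring rules. \emph{Journal of the American Statistical Association}, 121:1447--1459.

\bibitem[Ferro(2014)]{Fer14} Ferro, C.~A.~T. (2014). Fair scores for ensemble forecasts. \emph{Quarterly Journal of the Royal Meteorological Society}, 140:1917--1923.

\bibitem[Gneiting and Raftery(2007)]{GR07} Gneiting, T. and Raftery, A.~E. (2007). Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association}, 102:359--378.

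\bibitem[Hoeffding(1961)]{Hoe61} Hoeffding, W. (1961). The strong law of large numbers for U-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina.

\bibitem[Holzmann and Klar(2017)]{HK17} Holzmann, H. and Klar, B. (2017). Focusing on regions of interest in forecast evaluation. \emph{Annals of Applied Statistics}, 11:2404--2431.

\bibitem[Janson(2021)]{Jan21} Janson, S. (2021). On distance covariance in metric and Hilbert spaces. \emph{ALEA}, 18:1353--1393.

\bibitem[Kunkel et~al.(2026)]{KTG26} Kunkel, L., Trabs, M., and Gneiting, T. (2026). Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.

\bibitem[Modeste and Dombry(2024)]{MD24} Modeste, T. and Dombry, C. (2024). Characterization of translation invariant MMD on $\R^d$ and connections with Wasserstein distances. \emph{Journal of Machine Learning Research}, 25(237):1--39.

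\bibitem[Ovcharov(2015)]{Ovc15} Ovcharov, E.~Y. (2015). Existence and uniqueness of proper scoring rules. \emph{Journal of Machine Learning Research}, 16:2207--2230.

\bibitem[Sejdinovic et~al.(2013)]{Sej13} Sejdinovic, D., Sriperumbudur, B., Gretton, A., and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Annals of Statistics}, 41:2263--2291.

\bibitem[Sriperumbudur et~al.(2010)]{Sri10} Sriperumbudur, B.~K., Gretton, A., Fukumizu, K., Sch\"olkopf, B., and Lanckriet, G.~R.~G. (2010). Hilbert space embeddings and metrics on probability measures. \emph{Journal of Machine Learning Research}, 11:1517--1561.

\bibitem[Steinwart and Christmann(2008)]{SC08} Steinwart, I. and Christmann, A. (2008). \emph{Support Vector Machines}. Springer.

\bibitem[Steinwart and Ziegel(2021)]{SZ21} Steinwart, I. and Ziegel, J.~F. (2021). Strictly proper kernel scores and characteristic kernels on compact spaces. \emph{Applied and Computational Harmonic Analysis}, 51:510--542.

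\bibitem[von Neumann and Schoenberg(1941)]{vNS41} von Neumann, J. and Schoenberg, I.~J. (1941). Fourier integrals and metric geometry. \emph{Transactions of the American Mathematical Society}, 50:226--251.

\bibitem[Waghmare and Ziegel(2025)]{WZ25} Waghmare, K. and Ziegel, J. (2025). Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781.

\bibitem[Ziegel et~al.(2024)]{ZGD24} Ziegel, J., Ginsbourger, D., and D\"umbgen, L. (2024). Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. \emph{Bernoulli}, 30:1441--1457.

\end{thebibliography}

\section*{Appendix}

Throughout, $L_n=\{r\le n\}$, and $P|_A$ is the unnormalised restriction of $P$ to $A$. Given $P$ and a measurable set $A$ on which $r$ is bounded, we write $m_A$ for the embedding of $P|_A$. It exists because $|f|\le\|f\|\,r$ for $f\in\Hs$. Applying its defining property twice gives
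\[
\|m_A\|^2=\int_A\int_Ak\dd P\dd P.
\]
In the same way, $\iint g\dd\lambda\dd\lambda$ is a squared norm, and hence non-negative, for every bounded positive definite kernel $g$ and every finite signed measure $\lambda$.

Let $N_n=\sup\{\|m_A\|:A\subset L_n\text{ measurable}\}$. This sequence is non-decreasing, satisfies $N_n\le n$, and is bounded exactly when $P\in\D_\rho$. Splitting $L_n$ according to the sign of $f$ gives
\begin{equation}\label{eq:Nn}
\int_{L_n}|f|\dd P\le2N_n\|f\|,\qquad f\in\Hs.
\end{equation}

\subsection*{Proof of Lemma \ref{lem:embed}}

(i) If $P\in\D_\rho$, then every $f\in\Hs$ is integrable by \eqref{eq:Nn} and monotone convergence. Conversely, if every $f\in\Hs$ is integrable, then $|\langle m_A,f\rangle|\le\E_P|f(X)|$ for all $A$, so $\sup_A\|m_A\|<\infty$ by the uniform boundedness principle. By \eqref{eq:kz}, replacing $x_0$ by $z$ changes $r$ by at most $r(z)$, and replaces $\|m_A\|$ by $\|m_A-P(A)\phi(z)\|$. This does not affect \eqref{eq:D}.

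(ii) By \eqref{eq:kz}, $k_y(\cdot,x')$ is an element of $\Hs$ plus a constant. Its $P$-integral is $\langle m_P-\phi(y),\phi(x')-\phi(y)\rangle$, which has the same form as a function of $x'$. A second integration gives
\begin{equation}\label{eq:expand}
\bar S_\rho(P,y)=\|m_P-\phi(y)\|^2=r(y)^2-2m_P(y)+\|m_P\|^2.
\end{equation}
The formulas for $d_\rho$ follow from $\int(\int k\dd P)\dd Q=\E_Q[m_P(Y)]=\langle m_P,m_Q\rangle$.

(iii) The embeddings of ensembles are the convex combinations of points of $\phi(\X)$ with rational coefficients. They are dense in the closed convex hull $K$ of $\phi(\X)$. Since $f(x_0)=0$ and $\mu(\X)\le1$, we have $\langle m_\mu,f\rangle\le\sup_x\langle\phi(x),f\rangle$ for every $f\in\Hs$. So $m_\mu$ cannot be strictly separated from $K$, and hence lies in $K$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

By Lemma \ref{lem:embed}(i), $\D_\rho$ is convex, is closed under weighting, and contains $\B_1\supset\Ens$. Whenever $P\in\D_\rho$ and the expectations in \eqref{eq:ks} converge absolutely, integrating $k_y$ term by term gives $\bar S_\rho(P,y)=S_\rho(P,y)$. This covers $\Ens$. If $\rho$ vanishes on the diagonal, then $\rho(x,x')=\|\phi(x)-\phi(x')\|^2$, so $\M_\rho=\B_2$ and the expectations converge absolutely on this class. If $\rho$ is negative definite, write $-\rho(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for a map $\Phi$ into a Hilbert space. Then $2r(x)^2=\|\Phi(x)-\Phi(x_0)\|^2$, so $\M^\rho=\B_1$, and the expectations converge absolutely by the Cauchy--Schwarz inequality.

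If (i) and (ii) hold, then
\[
d_S(P,Q)=\|m_P-m_Q\|^2+\E_Q[S(P,Y)-\bar S_\rho(P,Y)]\ge0,
\]
so $S$ is proper. By \eqref{eq:expand}, $S(Q,\cdot)-r^2$ is $Q$-integrable, where $r^2=S_\rho(\delta_{x_0},\cdot)$. This justifies the comment following \eqref{eq:proper}.

For the converse, let $S$ be a proper extension. Steps 1 to 3 use only that $\M\supset\Ens$.

\emph{Step 1. For every $P\in\M$ there is $h\in\Hs$ such that}
\begin{equation}\label{eq:minor}
S(P,y)\ge\|h-\phi(y)\|^2,\qquad y\in\X.
\end{equation}
We have $S(P,y)=d_S(P,\delta_y)\ge0$ for all $y$. The set $U=\{y:S(P,y)<\infty\}$ has $P$-measure one, and so is not empty. On $U$, define $g(y)=r(y)^2-S(P,y)$. If the members of $Q\in\Ens$ lie in $U$, then by \eqref{eq:expand} the inequality $d_S(P,Q)\ge0$ reads $\E_Q[g(Y)]\le\|m_Q\|^2$. By continuity in the coefficients, the convex hull $C$ of $\{(\phi(y),g(y)):y\in U\}$ is therefore disjoint from the open convex set
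\[
O=\{(f,t)\in\Hs\times\R:t>\|f\|^2\}.
\]
By the Hahn--Banach theorem, there are $(a,b)\in\Hs\times\R$, not both zero, and $c\in\R$ such that $\langle a,f\rangle+bt$ is at most $c$ on $C$ and exceeds $c$ on $O$. Letting $t\to\infty$ shows that $b\ge0$. Since $O$ projects onto all of $\Hs$, the case $b=0$ is impossible. Normalise so that $b=1$, and write $a=-2h$. Then
\[
c\le\inf_{f\in\Hs}\big(\|f\|^2-2\langle h,f\rangle\big)=-\|h\|^2.
\]
Hence $g(y)\le2h(y)-\|h\|^2$ on $U$, which is \eqref{eq:minor}. Outside $U$, \eqref{eq:minor} is trivial.

\emph{Step 2. If $P\in\M\cap\D_\rho$, then (ii) holds for $P$.}
Take $h$ from Step 1, and let $\varepsilon(y)=S(P,y)-\|h-\phi(y)\|^2\ge0$. For $Q\in\Ens$,
\[
0\le d_S(Q,P)=\|m_Q-m_P\|^2-\|h-m_P\|^2-\E_P[\varepsilon(Y)].
\]
By Lemma \ref{lem:embed}(iii), the first term on the right can be made arbitrarily small. Thus $h=m_P$, and $\varepsilon=0$ $P$-almost surely.

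It remains to prove (i). Suppose that $P\in\M\setminus\D_\rho$, and fix $h$ as in Step 1. Then $N_n\to\infty$, and we consider only $n$ for which $N_n>0$. For every $Q\in\M\cap\D_\rho$, \eqref{eq:minor} gives
\[
S(Q,y)-S(P,y)\le\|m_Q\|^2-\|h\|^2-2(m_Q-h)(y)
\]
on the set $G_Q=\{y:S(Q,y)=\bar S_\rho(Q,y)\}$. By propriety, the negative part of the left-hand side is $P$-integrable. Therefore
\begin{equation}\label{eq:plus}
\int_{G_Q}(m_Q-h)^+\dd P<\infty.
\end{equation}
Note that $G_Q=\X$ for $Q\in\Ens$.

\emph{Step 3. For every $f\in\Hs$,}
\begin{equation}\label{eq:small}
\frac1{N_n}\int_{L_n}|f|\dd P\to0.
\end{equation}
Suppose not. After replacing $f$ by $-f$ if necessary, there are $\eta>0$ and a subsequence along which the sets $B_n=L_n\cap\{f>0\}$ satisfy $\langle m_{B_n}/N_n,f\rangle\ge\eta$. The vectors $m_{B_n}/N_n$ lie in the unit ball. Along a further subsequence they converge weakly to some $u$, and $u\ne0$. Along this subsequence,
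\[
\langle m_{B_n},u\rangle=N_n\big(\|u\|^2+o(1)\big)\to\infty.
\]
By Lemma \ref{lem:embed}(iii), there is thus an ensemble $Q$ with $\langle m_Q-h,u\rangle>0$. For this fixed $Q$,
\[
\int_{B_n}(m_Q-h)\dd P=N_n\big(\langle m_Q-h,u\rangle+o(1)\big)\to\infty,
\]
which contradicts \eqref{eq:plus}. This proves \eqref{eq:small}.

For the last two steps, choose measurable $A_n\subset L_n$ such that $u_n=m_{A_n}/N_n$ satisfies $\frac12\le\|u_n\|\le1$.

\emph{Step 4. A contradiction when $\M$ is closed under weighting.}
We choose indices $n_j$ and ensembles $Q_j$ recursively for $j\ge1$. Write
\[
\mu_j=\frac j{N_{n_j}}\,P|_{A_{n_j}},\qquad a_j=m_{\mu_j}=j\,u_{n_j},\qquad f_j=m_{Q_j}.
\]
Given the choices for $i<j$, use \eqref{eq:small} to take $n_j$ so large that
\begin{equation}\label{eq:hump}
N_{n_j}\ge j2^j\qquad\text{and}\qquad\int\Big(|h|+\sum_{i<j}\big(|a_i|+|f_i|\big)\Big)\dd\mu_j\le2^{-j}.
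\end{equation}
Then $\sum_{i<j}|\langle a_i,a_j\rangle|\le2^{-j}$, so $f=a_j$ satisfies the strict inequalities
\begin{equation}\label{eq:open}
\|f\|>j/3,\qquad\langle f,a_1+\dots+a_j\rangle>\|f\|^2-1.
\end{equation}
Since $\mu_j(\X)\le1$, Lemma \ref{lem:embed}(iii) provides an ensemble $Q_j$ such that $f=f_j$ satisfies them too. This completes the recursion.

Put $w=\sum_jjN_{n_j}^{-1}\one_{A_{n_j}}$. By \eqref{eq:hump}, this is a weight function. Moreover, $wP=\sum_j\mu_j$ and $0<C_w(P)\le1$, so $P_w\in\M$. Again by \eqref{eq:hump}, $h$ and each $f_j$ are $P_w$-integrable, and by \eqref{eq:open},
\[
\int f_jw\dd P=\langle f_j,a_1+\dots+a_j\rangle+\sum_{i>j}\int f_j\dd\mu_i\ge\|f_j\|^2-2.
\]
For $j\ge5$ the right-hand side is positive, and so $\E_{P_w}[f_j(Y)]\ge\|f_j\|^2-2$.

Let $\Delta$ be the negative part of $S(P_w,\cdot)-S(P,\cdot)$, which is defined $P$-almost surely. It is $P$-integrable by propriety, and hence $P_w$-integrable. By \eqref{eq:minor}, we have $S(P_w,\cdot)\ge r^2-2|h|-\Delta$ almost surely under $P_w$. With \eqref{eq:expand}, this gives, for $j\ge5$,
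\begin{align*}
d_S(Q_j,P_w)&\le\|f_j\|^2-2\E_{P_w}[f_j(Y)]+\E_{P_w}\big[2|h(Y)|+\Delta(Y)\big]\\
&\le4-j^2/9+\E_{P_w}\big[2|h(Y)|+\Delta(Y)\big].
\end{align*}
This is negative for large $j$, contradicting propriety.

\emph{Step 5. A contradiction when $\M\supset\D_\rho$.}
By \eqref{eq:small}, $u_n\to0$ weakly. We can therefore choose new indices $n_j$ such that the vectors $e_j=u_{n_j}$ satisfy
\[
N_{n_j}\ge4^j,\qquad|\langle h,e_j\rangle|+\sum_{i<j}|\langle e_i,e_j\rangle|\le4^{-j}.
\]
Let $\mu=\sum_j2^{-j}N_{n_j}^{-1}P|_{A_{n_j}}$ and $Q=\mu+(1-\mu(\X))\delta_{x_0}$. By \eqref{eq:Nn}, $\int|f|\dd Q\le2\|f\|$ for all $f\in\Hs$. Hence $Q\in\D_\rho\subset\M$, and $m_Q=\sum_j2^{-j}e_j$. For $j\ge4$,
\[
\langle m_Q-h,e_j\rangle\ge2^{-j-2}-\sum_{i\ge j}4^{-i}\ge2^{-j-3},
\]
and so
\[
\int_{A_{n_j}}(m_Q-h)\dd P=N_{n_j}\langle m_Q-h,e_j\rangle\ge2^{j-3}.
\]
Step 2 shows that $Q(G_Q)=1$, which implies $P(A_{n_j}\setminus G_Q)=0$ for every $j$. The last display therefore contradicts \eqref{eq:plus}.

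Under either assumption on $\M$, we conclude that (i) holds, and Step 2 then gives (ii). \qed

\subsection*{Proof of Proposition \ref{prop:compare}}

If $r$ is bounded, then $\B_2=\mathfrak M$. If not, choose $y_n$ with $r(y_n)\ge2^n$. The probability measure proportional to $\sum_nr(y_n)^{-2}\delta_{y_n}$ lies in $\B_1\setminus\B_2$. By the uniform boundedness principle, some $f\in\Hs$ is unbounded. If $|f(z_n)|\ge2^n$, then $\sum_n2^{-n}\delta_{z_n}\notin\D_\rho$ by Lemma \ref{lem:embed}(i).

If \eqref{eq:dom} holds, then $\D_\rho\subset\B_1$, since $k(x_i,\cdot)\in\Hs$. If it fails for every constant and every finite set of points, choose $y_1,y_2,\dots$ recursively such that
\[
r(y_n)>4^n\Big(1+\sum_{i<n}|k(y_i,y_n)|\Big).
\]
Let $P=c\sum_n(n\,r(y_n))^{-1}\delta_{y_n}$, where $c$ is the normalising constant. Then $\E_P[r(X)]=\infty$, whereas
\[
\E_P|k(X,X')|\le c^2\Big(\sum_nn^{-2}+2\sum_n4^{-n}\Big)<\infty.
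\]
Thus $P\in\D_\rho\setminus\B_1$. \qed

\subsection*{Proof of Theorem \ref{thm:energy}}

Subtracting a constant from $v$ affects none of the assertions, so assume that $v(x_0)=0$. Write $a=\|v(x)\|$, $a'=\|v(x')\|$ and $c=\|v(x)-v(x')\|$, so that $2k(x,x')=a^\beta+a'^\beta-c^\beta$ and $r(x)^2=a^\beta$. It is clear that (b) implies (a).

\emph{(a) implies (c).} Let $\tau$ be the multiple of the measure $s^{-1-\beta/2}\dd s$ on $(0,\infty)$ for which $t^\beta=\int(1-e^{-st^2})\dd\tau(s)$ for all $t\ge0$. Then $k=\frac12\int g_s\dd\tau(s)$, where
\begin{align*}
g_s(x,x')&=1-e^{-sa^2}-e^{-sa'^2}+e^{-sc^2}\\
&=(1-e^{-sa^2})(1-e^{-sa'^2})+e^{-sa^2}e^{-sa'^2}\big(e^{2s\langle v(x),v(x')\rangle}-1\big).
\end{align*}
Both summands in the second line are positive definite; for the second, expand the exponential and use the Schur product theorem. The contribution of the first summand to $k$ is
\begin{equation}\label{eq:kcirc}
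k^\circ(x,x')=\tfrac12\big[a^\beta+a'^\beta-(a^2+a'^2)^{\beta/2}\big]\ge\big(1-2^{\beta/2-1}\big)\min(a,a')^\beta.
\end{equation}
The inequality holds because that summand is non-decreasing in $a$ and in $a'$. The kernel $k-k^\circ$ is positive definite and is bounded on $L_n\times L_n$. Hence
\[
\int_{L_n}\int_{L_n}k^\circ\dd P\dd P\le\int_{L_n}\int_{L_n}k\dd P\dd P.
\]
Under (a), the right-hand side is bounded in $n$, and (c) follows by monotone convergence.

\emph{(c) implies (b).} Suppose that $a\le a'$, and note that $|c-a'|\le a$. If $a=0$, then $k(x,x')=0$. If $\beta\le1$, then $|a'^\beta-c^\beta|\le a^\beta$. If $\beta>1$, the mean value theorem gives $|a'^\beta-c^\beta|\le\beta(2a')^{\beta-1}a\le4a\,a'^{\beta-1}$. With $\eta=\min(\beta,1)-\beta/2>0$, we obtain in both cases
\[
|k(x,x')|\le3(aa')^{\beta/2}(a/a')^\eta,\qquad0<a\le a'.
\]
For $j\in\mathbb Z$, let $q_j=2^{j\beta/2}P(2^j\le\|v(X)\|<2^{j+1})$. Using $2q_iq_j\le q_i^2+q_j^2$, we find constants $C$ and $C'$, depending only on $\beta$, such that
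\[
\E_P|k(X,X')|\le C\sum_{i,j}q_iq_j2^{-\eta|i-j|}\le C'\sum_jq_j^2\le C'\,\E_P\big[\min(\|v(X)\|,\|v(X')\|)^\beta\big].
\]
The last step restricts the expectation to the event that both norms lie in the same dyadic interval.

\emph{Zero divergence.} Let $P,Q\in\D_\rho$ and $\lambda=P-Q$. Applying (b) to $(P+Q)/2$ shows that $d_\rho(P,Q)=\iint k\dd\lambda\dd\lambda$ converges absolutely. This integral vanishes if $P\circ v^{-1}=Q\circ v^{-1}$. For the converse, let $\lambda_n=\lambda|_{L_n}$. On $L_n\times L_n$, $|g_s|$ is at most a constant multiple of $\min(1,s)$, so Fubini's theorem gives
\[
\iint k\dd\lambda_n\dd\lambda_n=\frac12\int\Big(\iint g_s\dd\lambda_n\dd\lambda_n\Big)\dd\tau(s).
\]
The inner integrals on the right are non-negative. Let $n\to\infty$, using dominated convergence in the double integrals and Fatou's lemma in $s$. Since $\lambda(\X)=0$, we obtain
\[
d_\rho(P,Q)\ge\frac12\int\Big(\iint e^{-s\|v(x)-v(x')\|^2}\dd\lambda(x)\dd\lambda(x')\Big)\dd\tau(s).
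\]
If $d_\rho(P,Q)=0$, the inner integral therefore vanishes for some $s>0$. Gaussian kernels on a separable Hilbert space are characteristic \citep{ZGD24}: their double integral against a difference of Borel probability measures is zero only if the two measures agree. Hence $P\circ v^{-1}=Q\circ v^{-1}$. \qed

\subsection*{Proof of Proposition \ref{prop:finite}}

By translation, assume that $z=x_0=0$. Let $\tilde\phi(x)=\frac12(\phi(x)+\phi(-x))$ and $\tilde k(x,x')=\frac12(k(x,x')+k(-x,x'))$. Since $k(-x,-x')=k(x,x')$, the kernel $\tilde k$ is even in each argument. The parallelogram law and the concavity of $t\mapsto t^{\beta/2}$ give $\tilde k\ge k^\circ\ge0$, with $k^\circ$ as in \eqref{eq:kcirc}.

Let $f_n$ be the embedding of the average of $P|_{L_n}$ and its reflection in the origin. Then $f_n=\int_{L_n}\tilde k(x,\cdot)\dd P(x)$ is even, and
\[
\|f_n\|^2=\int_{L_n}f_n\dd P=\int_{L_n}\int_{L_n}\tilde k\dd P\dd P.
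\]
For $f\in\Hs$, we have $\langle f_n,f\rangle=\int_{L_n}\langle\tilde\phi(x),f\rangle\dd P(x)$. The proof of Lemma \ref{lem:embed}(iii), applied to $\tilde\phi$, thus shows that $f_n$ is a limit of embeddings of ensembles $Q$ that are symmetric about the origin. For these, $m_Q\ge0$ pointwise, so \eqref{eq:expand} gives
\[
0\le d_S(Q,P)\le d_S(\delta_0,P)+\|m_Q\|^2-2\int_{L_n}m_Q\dd P.
\]
Letting $m_Q\to f_n$ yields
\[
d_S(\delta_0,P)\ge\|f_n\|^2\ge\int_{L_n}\int_{L_n}k^\circ\dd P\dd P.
\]
By \eqref{eq:kcirc} and monotone convergence, $\E_P[\min(\|X\|,\|X'\|)^\beta]<\infty$, which is \eqref{eq:tail}. \qed

\subsection*{Proof of Theorem \ref{thm:iso}}

Since $d\ge2$, the variable $\theta_1$ has a density. Hence $\Omega(t)<1$ for $t>0$, and $\Omega(t)\to0$ as $t\to\infty$. Also, $1-\Omega(t)\sim t^2/(2d)$ as $t\to0$. There is thus $c_d>0$ such that
\begin{equation}\label{eq:Omega}
c_d\min(1,t^2)\le1-\Omega(t)\le2\min(1,t^2),\qquad t\ge0.
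\end{equation}
For $a,a'\ge0$, define
\[
\Lambda(a,a')=b\,aa'+\int\min(1,sa)\min(1,sa')\dd\nu(s).
\]

\emph{Step 1. Condition (c) is equivalent to}
\begin{equation}\label{eq:Lambda}
\E_P[\Lambda(\|X\|,\|X'\|)]<\infty.
\end{equation}
We claim that, for $0<a\le a'$ and $s>0$,
\[
\tfrac14\min(1,sa)\min(1,sa')\le a\int_a^{2a'}\frac{\min(1,s^2t^2)}{t^2}\dd t\le2\min(1,sa)\min(1,sa').
\]
By scaling, it suffices to take $s=1$. If $a\ge1$, the middle term is $1-a/(2a')\in[\frac12,1]$. If $a<1$, put $l=\min(1,a')\ge a$. The integral is then at most $2l$, and the interval $[l,2l]$ contributes at least $l/4$ to it. This proves the claim. We also have $aa'\le a(2a'-a)\le2aa'$. By \eqref{eq:LK}, \eqref{eq:Omega} and Tonelli's theorem, $a\int_a^{2a'}\psi(t)t^{-2}\dd t$ is therefore bounded above and below by positive constant multiples of $\Lambda(a,a')$. As $\Lambda(0,a')=0$, the equivalence follows.

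\emph{Step 2. Condition \eqref{eq:Lambda} implies (b), and hence (a).} From \eqref{eq:LK},
\[
k(x,x')=b\,x\cdot x'+\frac12\int\E\big[(1-e^{\mathrm{i}s\theta\cdot x})(1-e^{-\mathrm{i}s\theta\cdot x'})\big]\dd\nu(s).
\]
Since $|1-e^{\mathrm{i}t}|\le2\min(1,|t|)$, we get $|k(x,x')|\le2\Lambda(\|x\|,\|x'\|)$, as required. If $\mu$ is a finite signed measure for which $\Lambda(\|x\|,\|x'\|)$ is $|\mu|\otimes|\mu|$-integrable, the same bound allows Fubini's theorem to be used, giving
\begin{equation}\label{eq:spectral}
\iint k\dd\mu\dd\mu=b\Big\|\int x\dd\mu(x)\Big\|^2+\frac12\int\E|F_s(\theta)|^2\dd\nu(s),\qquad F_s(\theta)=\int(1-e^{\mathrm{i}s\theta\cdot x})\dd\mu(x).
\end{equation}
The first term is omitted if $b=0$.

\emph{Step 3. Condition (a) implies \eqref{eq:Lambda}.} The $2d$ cones $\Gamma_e=\{x:e\cdot x\ge\|x\|/\sqrt d\}$, where $e$ is plus or minus a coordinate vector, cover $\R^d$. Fix $e$, and let $\mu$ be the restriction of $P$ to $\Gamma_e\cap\{\|x\|\le n\}$. The function $r$ is bounded on this set, and \eqref{eq:spectral} applies. Put
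\[
\sigma_s=\big(\E|F_s(\theta)|^2\big)^{1/2},\qquad J(x)=\E[(\theta\cdot e)\sin(\theta\cdot x)].
\]
Averaging the real part of $F_s$, and the product of its imaginary part with $\theta\cdot e$, we obtain from \eqref{eq:Omega} that
\begin{equation}\label{eq:reim}
c_d\int\min(1,s^2\|x\|^2)\dd\mu(x)\le\sigma_s,\qquad\Big|\int J(sx)\dd\mu(x)\Big|\le\sigma_s.
\end{equation}
Now $|J(x)|\le1$ and $|J(x)-e\cdot x/d|\le\|x\|^3/6$. Using the first bound when $\|x\|>1$ and the second when $\|x\|\le1$ gives
\[
\min(1,\|x\|)\le d^{3/2}\big(J(x)+2\min(1,\|x\|^2)\big),\qquad x\in\Gamma_e.
\]
Apply this to $sx$ and integrate. By \eqref{eq:reim},
\[
\int\min(1,s\|x\|)\dd\mu(x)\le d^{3/2}(1+2/c_d)\,\sigma_s.
\]
The definition of $\Gamma_e$ also gives $\int\|x\|\dd\mu(x)\le\sqrt d\,\|\int x\dd\mu(x)\|$. We square these two inequalities and use \eqref{eq:spectral} to obtain
\[
\iint\Lambda(\|x\|,\|x'\|)\dd\mu(x)\dd\mu(x')\le C_d\iint k\dd\mu\dd\mu,
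\]
where $C_d$ depends only on $d$. By (a), the right-hand side is bounded in $n$. Hence $\Lambda(\|x\|,\|x'\|)$ has a finite $P\otimes P$-integral $I_e$ over $\Gamma_e\times\Gamma_e$. For non-negative $g$, the Cauchy--Schwarz inequality gives $(\int g\dd P)^2\le2d\sum_e(\int_{\Gamma_e}g\dd P)^2$. Taking $g(x)=\sqrt b\,\|x\|$ and $g(x)=\min(1,s\|x\|)$ shows that the expectation in \eqref{eq:Lambda} is at most $2d\sum_eI_e<\infty$.

\emph{Step 4. Strict propriety.} Let $P,Q\in\D_\rho$. Then $(P+Q)/2$ satisfies \eqref{eq:Lambda}, so \eqref{eq:spectral} holds for $\mu=P-Q$. Its left-hand side is $d_\rho(P,Q)$, and $F_s(\theta)=\hat Q(s\theta)-\hat P(s\theta)$, where hats denote characteristic functions. Suppose that $\nu$ charges every open interval and that $d_\rho(P,Q)=0$. The continuous function $s\mapsto\E|F_s(\theta)|^2$ then vanishes identically, so $\hat P=\hat Q$ and $P=Q$.

Suppose instead that $\nu(I)=0$ for a non-empty open interval $I\subset(0,\infty)$. Take a non-zero, real, smooth, radial function with compact support in $\{\xi:\|\xi\|\in I\}$, and let $f$ be its inverse Fourier transform. This is a real Schwartz function with $\int f(x)\dd x=0$ and $\int xf(x)\dd x=0$. Let $P$ and $Q$ have densities proportional to $f^+$ and $f^-$. They are distinct, and they lie in $\B_2\subset\D_\rho$ because $\psi(t)=O(1+t^2)$. By \eqref{eq:spectral}, $d_\rho(P,Q)=0$. \qed

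\subsection*{Proof of Proposition \ref{prop:vr}}

Since $\check\rho(\cdot,x_0)=0$, centring $\check\rho$ at $x_0$ gives the kernel $k(x,x')w(x)w(x')$. It has the feature map $w\phi$, so its reproducing kernel Hilbert space is $\{wf:f\in\Hs\}$ \citep[Theorem 4.21]{SC08}. As $f(x_0)=0$, we have $\int|wf|\dd P=\int|f|\dd P^\flat$ for $f\in\Hs$, and Lemma \ref{lem:embed}(i) identifies $\D_{\check\rho}$. The identity between the divergences follows from the iterated integral in Lemma \ref{lem:embed}(ii), because $k(x_0,\cdot)=0$. By \eqref{eq:expand}, applied to $\check\rho$, the score $\bar S_{\check\rho}(P,\cdot)$ depends on $P$ only through $wP$, so it is localising.

Now let $\bar S_\rho$ be strictly proper. Then $d_{\check\rho}(P,Q)=0$ if and only if $P^\flat=Q^\flat$. Two probability measures are equal as soon as they agree on $\X\setminus\{x_0\}$. Therefore
\[
d_{\check\rho}(P,Q)=0\quad\Longleftrightarrow\quad P\text{ and }Q\text{ have the same restriction to }\{w>0\}\setminus\{x_0\}.
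\]
If $w(x_0)=0$, this is strict local propriety. If $\{w=0\}\subset\{x_0\}$, and in particular if $w>0$ everywhere, it gives $P=Q$. For the converses, suppose that $w(z)=0$ for some $z\ne x_0$. Then $d_{\check\rho}(\delta_z,\delta_{x_0})=0$, so the score is not strictly proper. If also $w(x_0)>0$, these two measures have different restrictions to $\{w>0\}$, so the score is not strictly locally proper. \qed

\end{document}
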